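\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bR{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\bZ{\mathbb{Z}}
\def\bN{\mathbb{N}}
\def\bE{\mathbb{E}}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\B{\mathcal{B}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\tr{\mathrm{tr}}
\def\Tr{\mathrm{Tr}}
\def\id{\mathrm{id}}
\def\ex{\mathrm{ex}}
\def\re{\mathrm{Re}\,}
\def\im{\mathrm{Im}\,}

\begin{document}

\centerline{\LARGE The strong converse exponent of state discrimination}
\medskip
\centerline{\LARGE in arbitrary operator algebras}
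\medskip
\centerline{\LARGE and its cost in quantum memory}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hiai and Mosonyi identified the strong converse exponent of two normal states on an injective von
Neumann algebra with their Hoeffding anti-divergence, provided that a sandwiched R\'enyi divergence
of some order above one is finite. We show that for any two normal states on any von Neumann
algebra, the exponent is the positive part of the anti-divergence, and that it is approached as
$m\to\infty$ by tests that read the copies one at a time with an $m$-dimensional quantum memory.

We then study the speed of this convergence, for non-commuting states and for rates at which the
optimal R\'enyi order lies in the interior of the range of finiteness. The excess exponent is of
order $m^{-2}$ if and only if the orbit of the first state under the modular group of the second is
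periodic. It is always $O(m^{-2}\log^2m)$, and this is its exact order whenever the orbit has no
superexponentially close returns. On finite-dimensional algebras, one formula gives the order for
every non-commuting pair. The results carry over to states on arbitrary unital $C^*$-algebras.
\end{abstract}

{\baselineskip10pt
\tableofcontents
}

\section{Introduction}\label{Sec-1}

Suppose that a test has to decide between $\rho^{\otimes n}$ and $\sigma^{\otimes n}$, and may
wrongly accept the first state with probability at most $e^{-nr}$. The strong converse exponent is
the best achievable decay rate of the probability of rightly accepting it. For density matrices,
Mosonyi and Ogawa \cite{MO} proved that this rate is the Hoeffding anti-divergence
\begin{equation}\label{F-H}
H_r^*(\rho\|\sigma)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\bigl\{r-D_\alpha^*(\rho\|\sigma)\bigr\}
\end{equation}
whenever the support of $\rho$ lies in that of $\sigma$. This is the basic operational meaning of
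the sandwiched R\'enyi divergences $D_\alpha^*$ of \cite{MDSFT,WWY}.

These divergences were defined on von Neumann algebras in \cite{BST,Je}. Assuming that
$D_\alpha^*(\rho\|\sigma)<+\infty$ for some $\alpha>1$, Mosonyi \cite{Mo} obtained the exponent for
density operators on an infinite-dimensional Hilbert space, and Hiai and Mosonyi
\cite[Theorems 3.7 and 4.12]{HM} obtained it for injective von Neumann algebras and nuclear
$C^*$-algebras. Junge and LaRacuente \cite{JL} removed injectivity by Haagerup's reduction method,
under the stronger assumption that $\rho$ is dominated by a multiple of $\sigma$. The related
equality of the sandwiched and the regularized measured R\'enyi divergences of order $\alpha>1$ was
proved for semifinite algebras in \cite{FGR} and for general ones in \cite[Lemma VI.3]{HMT}.

These theorems put no restriction on the tests. In practice the copies often arrive in sequence,
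and only a small quantum system can be kept from one arrival to the next. Blume-Kohout, Croke and
Zwolak \cite{BCZ} showed that a quantum memory of constant size discriminates pure states
optimally, while their method for mixed states uses $O(\log n)$ qubits; see also \cite{ZB} for such
a model in process discrimination. We ask how close a quantum memory of dimension $m$, assisted by
unlimited classical memory, can come to the exponent \eqref{F-H}.

In Theorem \ref{T-main} we show that, for every pair of normal states on every von Neumann algebra
and every $r$, the exponent with memory $m$ converges to the unrestricted exponent, and that the
latter equals $\max\{0,H_r^*(\rho\|\sigma)\}$. The assertion about unrestricted tests could also be
deduced from \cite{JL} by the approximation in the last step of our proof. Our main contribution is
Theorem \ref{T-rate}, on the excess $\ex_m$ of the exponent with memory $m$ over $H_r^*$. It concerns
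non-commuting states and \emph{regular} rates, meaning that the supremum in \eqref{F-H} is attained
in the interior of the interval where $D_\alpha^*$ is finite. The answer depends on the orbit
$\rho_t$ of $\rho$ under the modular group of $\sigma$. Namely,
\[
\ex_m\asymp\begin{cases}
m^{-2} & \text{if $\rho_t=\rho$ for some $t>0$},\\
m^{-2}\log^2m & \text{if $\|\rho_t-\rho\|\ge e^{-bt}$ for some $b$ and all large $t$}.
\end{cases}
\]
The first order occurs only for periodic orbits, and the second is never exceeded. When the algebra
is finite-dimensional, we obtain the formula
\[
\ex_m\asymp\inf_{t\ge1}\Bigl\{\frac{t^2}{m^2}+e^{-t}\|\rho_t-\rho\|^2\Bigr\}
\]
with no condition on the orbit.

The proofs use neither pinching nor approximation of the algebra, and they do not rely on the
finite-dimensional theorem. We work with the escort state $\omega$ of $(\rho,\sigma)$, which was
studied on von Neumann algebras by Kibe and Roy \cite{KR}. Our tests are matrices of Fourier
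integrals of the Connes cocycle of $\omega$ and $\sigma$. They keep a coherent record of a random
walk whose steps follow the Nussbaum--Szko\l a distribution \cite{NS} of $(\omega,\sigma)$, and they
reject when the walk leaves an interval. Tests governed by such distributions were constructed for
Stein's lemma in \cite{Li,PW}. The use of a coherent ladder system is familiar from \cite{Ab}, and
the cost $L^{-2}$ of confining a walk to an interval of length $L$ is classical \cite{Mog}.

For the lower bound we adapt the interpolation method of the recoverability theorems in
\cite{Wi,JRSWW,FH}. It shows that the memory of a nearly optimal test must resolve the modular orbit
of $\omega$ finely, and this forces its dimension to be large. The last step is akin to the memory
bound for quantum clocks in \cite{YCH}.

In Theorem \ref{T-C} we transfer both results to arbitrary unital $C^*$-algebras. Two scalar
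estimates are deferred to Appendices \ref{Sec-A} and \ref{Sec-B}.

\section{Sandwiched R\'enyi divergences and escort states}\label{Sec-2}

Let $\M$ be a von Neumann algebra and $\rho,\sigma$ be normal states on it. We write $L^p(\M)$ for
Haagerup's $L^p$-spaces, $h_\varphi\in L^1(\M)$ for the element with
$\varphi(x)=\tr(h_\varphi x)$, and $s(\varphi)$ for the support of a normal positive functional
$\varphi$. The algebra acts on $L^2(\M)$ by left multiplication, and $\<\xi,\eta\>=\tr(\xi^*\eta)$.
The facts from modular theory used below can be found in \cite{Hi2}. Logarithms are natural.

Let $\alpha>1$ and $u:=1-1/\alpha$. If $h_\rho=h_\sigma^{u/2}Xh_\sigma^{u/2}$ for some
$X\in s(\sigma)L^\alpha(\M)s(\sigma)$, then $X$ is unique and positive, and
$D_\alpha^*(\rho\|\sigma):=u^{-1}\log\|X\|_\alpha$. Otherwise $D_\alpha^*(\rho\|\sigma):=+\infty$.
The same definition applies to unnormalized $\sigma$. We use the following properties
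\cite{BST,Je,Hi1}. The divergence is non-decreasing in $\alpha$. It is non-increasing and norm lower
semi-continuous in $\sigma$. It is non-negative for states, and at most $\log\lambda$ if
$\rho\le\lambda\sigma$. Put
\[
\psi(u):=uD^*_{1/(1-u)}(\rho\|\sigma),\qquad
u_*:=\sup\{u\in(0,1):\psi(u)<+\infty\},
\]
with $\sup\emptyset:=0$. Thus $H_r^*(\rho\|\sigma)=\sup_{0<u<1}\{ur-\psi(u)\}$.

For the rest of the section fix $u$ with $\psi(u)<+\infty$. Then $s(\rho)\le s(\sigma)$, and we pass
to $s(\sigma)\M s(\sigma)$ so that $\sigma$ is faithful. The \emph{escort state} $\omega$ at $u$ is
the unique normal state with
\begin{equation}\label{F-escort}
h_\rho=e^{\psi(u)}h_\sigma^{u/2}h_\omega^{1-u}h_\sigma^{u/2}.
\end{equation}
Complex powers of positive operators are taken on their supports. The Connes cocycle
$w_t:=h_\omega^{it}h_\sigma^{-it}$ is a strongly* continuous family of contractions in $\M$. The
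relative modular operator $\Delta:=\Delta_{\omega,\sigma}$ is supported on $s(\omega)L^2(\M)$, and
$\Delta^z(xh_\sigma^{1/2})=h_\omega^zxh_\sigma^{1/2-z}$ for $x\in\M$ and $0\le\re z\le1/2$. On this
strip the function
\[
\eta(z):=\Delta^{-z}h_\omega^{1/2}=h_\omega^{1/2-z}h_\sigma^z
\]
is bounded and continuous, and it is analytic in the interior. With $\zeta:=\eta(u/2)^*$, equation
\eqref{F-escort} is equivalent to
\begin{equation}\label{F-zeta}
\rho(x)=e^{\psi(u)}\<\zeta,x\zeta\>,\qquad x\in\M.
\end{equation}
Standard forms and relative modular operators factorize over tensor products. Hence \eqref{F-zeta}
shows that $\psi(u)$ is additive and the escort state is multiplicative under tensor products of
pairs.

Let $Z$ be a real random variable whose law is the spectral distribution of $\log\Delta$ in the unit
vector $h_\omega^{1/2}$. Then $\|\eta(z)\|^2=\bE e^{-2(\re z)Z}$. In particular,
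$\bE e^{-Z}=\sigma(s(\omega))\le1$.

\begin{lemma}\label{L-moment}
\begin{itemize}
\item[\rm(i)] If $u<u_*$, then $\bE e^{sZ}<+\infty$ for all $s$ in a neighborhood of $0$.
\item[\rm(ii)] For every $u'\in(0,1)$ and every $T\in\M^{\overline\otimes n}$ with $0\le T\le1$,
\[
\rho^{\otimes n}(T)\le e^{n\psi(u)}\,\sigma^{\otimes n}(T)^{u'}
\Bigl(\bE e^{\frac{u'-u}{1-u'}Z}\Bigr)^{n(1-u')},
\]
whenever the expectation is finite. In particular,
$\rho^{\otimes n}(T)\le e^{n\psi(u)}\sigma^{\otimes n}(T)^u$.
\end{itemize}
\end{lemma}

\begin{proof}
(i)\enspace Take $u'\in(u,u_*)$, put $s:=(u'-u)/2$, and write
$h_\rho=h_\sigma^{u'/2}X'h_\sigma^{u'/2}$. By uniqueness,
$e^{\psi(u)}h_\omega^{1-u}=h_\sigma^sX'h_\sigma^s$. The polar decomposition of $X'^{1/2}h_\sigma^s$
gives $h_\omega^{(1-u)/2}=yh_\sigma^s$ with $y\in L^{2/(1-u')}(\M)$. Hence
$h_\omega^{1/2+s}=\xi h_\sigma^s$ with $\xi:=h_\omega^{u'/2}y\in L^2(\M)$. For $x\in\M$ we get
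\[
\<\Delta^s(xh_\sigma^{1/2}),h_\omega^{1/2}\>
=\tr(h_\sigma^{1/2-s}x^*h_\omega^{1/2+s})=\<xh_\sigma^{1/2},\xi\>.
\]
Since $\M h_\sigma^{1/2}$ is a core for $\Delta^{1/2}$, it is a core for $\Delta^s$. Thus
$h_\omega^{1/2}$ lies in the domain of $\Delta^s$, that is, $\bE e^{2sZ}<+\infty$. Together with
$\bE e^{-Z}\le1$, this proves (i).

(ii)\enspace Let $z_0:=(u-u')/(2(1-u'))$, so that $u/2=(1-u')z_0+u'/2$. The formula
$\eta(z)=\Delta^{-z}h_\omega^{1/2}$ makes sense for $z_0\le\re z\le1/2$. Consider there the bounded
analytic function $T^{1/2}(\eta(\bar z)^*)^{\otimes n}$. On $\re z=z_0$ its squared norm is at most
$(\bE e^{-2z_0Z})^n$. For $z=1/2+it$ we have $\eta(\bar z)^*=h_\sigma^{1/2}w_t^*$. Right
multiplication by $w_t^*$ is a contraction commuting with $\M$, so the squared norm on this line is
at most $\sigma^{\otimes n}(T)$. The three lines theorem and \eqref{F-zeta} give the assertion.
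\end{proof}

Next, let $\varsigma_t(x):=h_\sigma^{it}xh_\sigma^{-it}$ be the modular group of $\sigma$, and write
$\varphi_t:=\varphi\circ\varsigma_t$ for a normal state $\varphi$. We say that $\rho$
\emph{commutes} with $\sigma$ if $\rho_t=\rho$ for all $t$. For density matrices this is the usual
notion. Let $\M_\omega$ be the algebra of elements of $s(\omega)\M s(\omega)$ that commute with
$h_\omega$. We measure the recurrence of the orbit by the two functions
\[
d(t):=\|h_{\omega_t}^{1/2}-h_\omega^{1/2}\|_2,\qquad
\Theta(t):=\inf\bigl\{|1-\omega(v^*w_t)|:\text{$v$ a unitary of $\M_\omega$}\bigr\}.
\]
Since $h_{\omega_t}^{1/2}=h_\sigma^{-it}h_\omega^{1/2}h_\sigma^{it}$ is the orbit of a vector under a
strongly continuous unitary group, $d$ is continuous, even and subadditive.

We will use that every random variable $\chi$ with $|\chi|=1$ satisfies
\begin{equation}\label{F-chi}
\bE|\chi-1|^2\le2|1-\bE\chi|,\qquad|1-\bE\chi^n|\le n^2|1-\bE\chi|,\quad n\in\bZ.
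\end{equation}
The first inequality is immediate. The second follows from it, because
$|\chi^n-1-n(\chi-1)|\le\binom n2|\chi-1|^2$ for $n\ge1$.

\begin{lemma}\label{L-orbit}
\begin{itemize}
\item[\rm(i)] $\|\rho_t-\rho\|\le e^{\psi(u)}(2d(t))^{1-u}$.
\item[\rm(ii)] $\Theta(t)\le1$ and $\Theta(nt)\le n^2\Theta(t)$ for $n\in\bN$. If $\rho_t=\rho$, then
$\Theta(t)=0$.
\item[\rm(iii)] If $\M$ is finite-dimensional, then $\Theta(t)\le C\|\rho_t-\rho\|^2\le C'd(t)^2$,
with $C,C'>0$ independent of $t$.
\end{itemize}
\end{lemma}

\begin{proof}
(i)\enspace Conjugation by $h_\sigma^{-it}$ shows that \eqref{F-escort} holds with
$\rho_t,\omega_t$ in place of $\rho,\omega$. Kosaki's generalized Powers--St\o rmer inequality
\cite[Appendix]{HN} states that $\|h^s-k^s\|_{1/s}\le\|h-k\|_1^s$ for $h,k\in L^1(\M)_+$ and $0<s<1$.
Combine it, for $s=1-u$, with H\"older's inequality and $\|\omega_t-\omega\|\le2d(t)$.

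(ii)\enspace A suitable scalar $v$ gives $\Theta(t)\le1$. Left multiplication by $v\in\M_\omega$
commutes with $\Delta^{it}$, and
\begin{equation}\label{F-char}
\omega(v^*w_t)=\<h_\omega^{1/2},v^*\Delta^{it}h_\omega^{1/2}\>.
\end{equation}
Applying \eqref{F-chi} to the spectral distribution of the unitary $v^*\Delta^{it}$ on
$s(\omega)L^2(\M)$ gives the second inequality. If $\rho_t=\rho$, then $\omega_t=\omega$ by
uniqueness of the escort state. Then $h_\sigma^{it}$ commutes with $h_\omega$, and we may take
$v=w_t$.

(iii)\enspace Identify states with density matrices, and put $U:=\sigma^{-it}$. Write
$\omega=\sum_j\lambda_jp_j$ with distinct $\lambda_j>0$ and spectral projections $p_j$. Choose
unitaries $v_j$ of $p_j\M p_j$ with $p_jUp_j=v_j|p_jUp_j|$, and let $v:=\sum_j\lambda_j^{it}v_j$.
Then
\[
1\ge\omega(v^*w_t)=\sum_j\lambda_j\Tr|p_jUp_j|\ge\sum_j\lambda_j\Tr|p_jUp_j|^2
=1-\sum_j\lambda_j\|(1-p_j)Up_j\|_2^2.
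\]
Thus $\Theta(t)\le\sum_j\|[U,p_j]\|_2^2$. Each $p_j$ is a polynomial in
$X=\sigma^{-u/2}\rho\sigma^{-u/2}$, and $X$ is a polynomial in $\omega^{1/2}$. So
$\|[U,p_j]\|_2$ is bounded by a constant multiple of $\|[U,X]\|_2$, and the latter by a constant
multiple of $\|[U,\omega^{1/2}]\|_2=d(t)$. Finally, $[U,X]=\sigma^{-u/2}[U,\rho]\sigma^{-u/2}$ has
norm comparable to $\|\rho_t-\rho\|$.
\end{proof}

\section{The von Neumann algebra case}\label{Sec-3}

\subsection{Strong converse exponents with finite quantum memory}\label{Sec-3.1}

A \emph{test} is an element $T\in\M^{\overline\otimes n}$ with $0\le T\le1$.

\begin{definition}\label{D-memory}
An \emph{$m$-register} is a finite direct sum of full matrix algebras, each of size at most $m$. A
test $T$ \emph{has memory $m$} if there are $m$-registers $\B_0=\bC,\B_1,\dots,\B_n$, unital
completely positive maps $\Gamma_j:\B_j\to\B_{j-1}\otimes\M$, and $b\in\B_n$ with $0\le b\le1$, such
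that
\[
T=\Phi_n(b),\qquad\text{where}\quad\Phi_0:=\id,\quad\Phi_j:=(\Phi_{j-1}\otimes\id)\circ\Gamma_j.
\]
\end{definition}

Here $\Gamma_j$ describes, in the Heisenberg picture, how the $j$th copy updates the memory. The
label of the direct summand is classical, and the number of labels is not restricted. For example,
$m=1$ corresponds to adaptive measurements of single copies.

For $r\in\bR$ let
\[
P_n^{(m)}(r):=\sup\bigl\{\rho^{\otimes n}(T):
\text{$T$ has memory $m$},\ \sigma^{\otimes n}(T)\le e^{-nr}\bigr\},
\]
and let $P_n(r)$ be the supremum over all tests under the same constraint. A tensor product of two
tests with memory $m$ has memory $m$, since the outcome of the first can be stored classically. So
both sequences are supermultiplicative, and by Fekete's lemma the \emph{strong converse exponents}
\[
sc_r^{(m)}(\rho\|\sigma):=\lim_{n\to\infty}-\frac1n\log P_n^{(m)}(r),\qquad
sc_r(\rho\|\sigma):=\lim_{n\to\infty}-\frac1n\log P_n(r)
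\]
exist and are the infima of the respective sequences. We often omit the arguments
$(\rho\|\sigma)$. Clearly $sc_r^{(m)}$ is non-increasing in $m$ and at least $sc_r$.

Multiplying tests by scalars shows that both exponents are non-decreasing and $1$-Lipschitz in $r$.
It follows that $sc_r$ agrees with all six exponents of \cite[Definition 3.5]{HM}. If
$s(\rho)\le p:=s(\sigma)$, the maps $x\mapsto pxp$ and $y\mapsto y+\sigma(y)(1-p)$ between $\M$ and
$p\M p$ are normal, unital and completely positive, and they preserve both states. Hence the passage
to $p\M p$ made in Section \ref{Sec-2} does not change the exponents.

\begin{theorem}\label{T-main}
Let $\rho,\sigma$ be normal states on a von Neumann algebra. Then for every $r\in\bR$,
\[
sc_r(\rho\|\sigma)=\lim_{m\to\infty}sc_r^{(m)}(\rho\|\sigma)=\max\{0,H_r^*(\rho\|\sigma)\}.
\]
\end{theorem}

If $u_*>0$, then $\psi(u)\to0$ as $u\searrow0$, so the right-hand side is $H_r^*$. If $u_*=0$, it is
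$0$ for every $r$.

\begin{definition}\label{D-regular}
A rate $r$ is \emph{regular} if $H_r^*=ur-\psi(u)$ for some $u\in(0,u_*)$. For such a rate we write
$\ex_m:=sc_r^{(m)}-H_r^*$.
\end{definition}

By Lemma \ref{L-diff} below, the regular rates are exactly the values of $\psi'$ on $(0,u_*)$. If
$\rho$ is dominated by a multiple of $\sigma$, they include all rates strictly between the relative
entropy $\lim_{\alpha\searrow1}D_\alpha^*$ and the max-relative entropy
$\lim_{\alpha\to\infty}D_\alpha^*$.

We write $a_m\asymp b_m$ if $cb_m\le a_m\le Cb_m$ for all $m\ge2$, where $c,C>0$ may depend on
$\rho,\sigma,r$.

\begin{theorem}\label{T-rate}
Let $\rho,\sigma$ be normal states on a von Neumann algebra $\M$, and let $r$ be a regular rate.
Assume that $\rho$ does not commute with $\sigma$.
\begin{itemize}
\item[\rm(i)] There are $c,C>0$ with $cm^{-2}\le\ex_m\le Cm^{-2}\log^2m$ for all $m\ge2$.
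\item[\rm(ii)] If $\rho_t=\rho$ for some $t>0$, then $\ex_m\asymp m^{-2}$. Otherwise
$m^2\ex_m\to+\infty$.
\item[\rm(iii)] If $\liminf_{t\to+\infty}t^{-1}\log\|\rho_t-\rho\|>-\infty$, then
$\ex_m\asymp m^{-2}\log^2m$.
\item[\rm(iv)] If $\M$ is finite-dimensional, then
\[
\ex_m\asymp\inf_{t\ge1}\Bigl\{\frac{t^2}{m^2}+e^{-t}\|\rho_t-\rho\|^2\Bigr\}.
\]
\end{itemize}
\end{theorem}

The theorems will follow from an upper and a lower bound, each stated in terms of
\[
\cE_m[g]:=\inf_{t\ge1}\Bigl\{\frac{t^2}{m^2}+e^{-t}g(t)\Bigr\}.
\]
Since $\Theta\le1$, the choice $t=2\log m$ gives
\begin{equation}\label{F-log}
\cE_m[\Theta]\le\frac{4\log^2m+1}{m^2},\qquad m\ge2.
\end{equation}

\subsection{The strong converse exponent in arbitrary von Neumann algebras}\label{Sec-3.2}

For $u\in(0,u_*)$ put $r_u:=\bE Z$, which is the relative entropy of $\omega$ and $\sigma$. It is
finite by Lemma \ref{L-moment}\,(i).

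\begin{proposition}\label{P-upper}
For every $u\in(0,u_*)$ there is a constant $C$ such that for all $m\in\bN$,
\[
sc_{r_u}^{(m)}\le ur_u-\psi(u)+C\,\cE_m[\Theta].
\]
\end{proposition}

\begin{proof}
Write $r:=r_u$, $Y:=Z-r$ and $\tilde w_t:=e^{-irt}w_t$. All constants in this proof depend only on
$\rho,\sigma,u$.

{\it Step 1. Symbols.}\enspace
Let $K=\sum_kk\,p_k$ be a self-adjoint element of $\M_\omega$ with finite spectrum, where the $p_k$
are its spectral projections and $\sum_kp_k=s(\omega)$. Left multiplication by $K$ commutes with
$\Delta$. We may therefore regard $(Y,K)$ as a pair of random variables, distributed according to
the joint spectral measure in $h_\omega^{1/2}$. To an element $a=p_k\int g(t)\tilde w_t\,dt$ of
$\M$, with $g\in L^1(\bR)$, we attach the random variable
\[
\hat a:=1_{\{K=k\}}\int g(t)e^{itY}\,dt,
\]
and call it the symbol of $a$. We have
\[
p_kw_th_\sigma^{1/2}=p_k\,\eta(1/2-it),\qquad
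\<h_\omega^{1/2},p_kw_t\zeta\>=\<h_\omega^{1/2},p_k\,\eta(u/2-it)\>,
\]
the second identity by cyclicity of $\tr$. Hence any two such elements $a,b$ satisfy
\begin{equation}\label{F-symbol}
\sigma(a^*b)=e^{-r}\,\bE\bigl[\overline{\hat a}\,\hat b\,e^{-Y}\bigr],\qquad
\<h_\omega^{1/2},a\zeta\>=e^{-ur/2}\,\bE\bigl[\hat a\,e^{-uY/2}\bigr].
\end{equation}

If $Y=0$ almost surely, then $\sigma(s(\omega))=e^{-r}$ and
$\rho(s(\omega))\ge e^{\psi(u)}|\<h_\omega^{1/2},\zeta\>|^2=e^{\psi(u)-ur}$. In this case the tests
$s(\omega)^{\otimes n}$, which have memory $1$, prove the proposition. From now on we assume
$\bE Y^2>0$, and we let $c_0,C_0,L_0$ be the constants given by Lemma \ref{L-walk} for $Y$.

{\it Step 2. A contraction.}\enspace
Let $n_0\ge4$ be an integer, to be fixed in Step 3. Given $m$ and $t_1\ge1$, put
\[
\eps:=\frac{t_1^2}{m^2}+e^{-t_1}\Theta(t_1),\quad\tau:=n_0t_1,\quad\delta:=\frac{2\pi}\tau,\quad
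L:=\frac1{n_0^2\sqrt\eps},\quad\theta:=n_0^2\,\eps\,e^{\tau/4}.
\]
We must prove that $sc_r^{(m)}\le ur-\psi(u)+C\eps$. Since $sc_r^{(m)}\le sc_r^{(1)}<+\infty$, we may
assume that $\eps$ is so small that $L\ge L_0$ and $\lambda:=1-C_0L^{-2}\ge1/2$. Note that
\begin{equation}\label{F-param}
L\le m\delta,\qquad\theta e^{-\tau/4}=(n_0L)^{-2},\qquad\Theta(\tau)\le n_0^2\Theta(t_1)<\theta.
\end{equation}
By the last inequality there is a unitary $v$ of $\M_\omega$ with
$|1-\omega(v^*\tilde w_\tau)|<\theta$. After a small norm perturbation we may assume that
$v^N=s(\omega)$, for an integer $N$ so large that $\kappa:=\delta/N<L$. Write $v=e^{i\tau K}$ in
$\M_\omega$, with the spectrum of $K$ in $\kappa\bZ\cap[0,\delta)$. Congruences below, and the index
of $p_k$, are understood modulo $\delta$. By \eqref{F-char}, the random variable
$\chi:=e^{i\tau(Y-K)}$ satisfies $|1-\bE\chi|<\theta$.

Let $f$ be the function of Lemma \ref{L-filter} for $\tau,\theta$, and let
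$F(z):=\sum_{n\in\bZ}f(z+n\tau)\chi^n$. For $x,y\in\kappa\bZ$ define
\[
W_{xy}:=\frac1\tau\,p_{y-x}\int_\bR f(t)e^{it(x-y)}\tilde w_t\,dt\in\M.
\]
The average of $e^{in\tau(y-x)}v^{-n}$ over $N$ consecutive integers $n$ is $p_{y-x}$. Therefore
\[
W_{xy}=\frac1{N\tau}\int_0^{N\tau}e^{it(x-y)}U(t)\,dt,\qquad
U(t):=\sum_{n\in\bZ}f(t+n\tau)\,v^{-n}\tilde w_{t+n\tau}.
\]
Here $N\tau=2\pi/\kappa$, and $\|U(t)\|\le\sum_nf(t+n\tau)\le1$. So $[W_{xy}]$ is the matrix of
multiplication by $U$ in the Fourier basis, and it is a contraction.

For $0\le s\le1/2$ put $\phi_s(x):=\tau^{-1}\int f(t-is)e^{itx}\,dt$. These are Schwartz functions.
Shifting the contour gives $\phi_s(x)=e^{-sx}\phi_0(x)$, and $\phi_0$ is real since $f$ is real and
even on $\bR$. Define the random matrices
\[
G^s_{xy}:=1_{\{y-x\equiv K\}}\,\phi_s(x+Y-y),\qquad x,y\in\kappa\bZ.
\]
The symbol of $W_{xy}$ is $G^0_{xy}$, and
\begin{equation}\label{F-weight}
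e^{-sY}G^0_{xy}=e^{sx}\,G^s_{xy}\,e^{-sy}.
\end{equation}
Poisson summation over $y\in x+K+\delta\bZ$ yields
\begin{equation}\label{F-poisson}
\sum_{y\in\kappa\bZ}G^s_{xy}e^{ity}=e^{it(x+Y)}F(t-is),\qquad t\in\bR.
\end{equation}
Since $\bE|F|^2\le1$ by Lemma \ref{L-filter}, Plancherel's theorem gives
\begin{equation}\label{F-mean}
\bE\|G^{1/2}\varphi\|^2\le\|\varphi\|^2,\qquad\varphi\in\ell^2(\kappa\bZ).
\end{equation}

{\it Step 3. A positive subsolution.}\enspace
Let $S:=\kappa\bZ\cap(0,L)$, and let $A$ be the real matrix $[\bE G^{u/2}_{xy}]_{x,y\in S}$. Put
$\xi(x):=\sin^2(\pi x/L)1_{[0,L]}(x)$. This function is continuously differentiable and its second
derivative has bounded variation. By scaling, $\xi(x)=\int\check\xi(t)e^{itx}\,dt$ with
$|\check\xi(t)|\le CL(1+L|t|)^{-3}$. For $x\in S$, \eqref{F-poisson} gives
\[
(A\xi)(x)-\bE\,\xi(x+Y)
=\int_\bR\check\xi(t)e^{itx}\,\bE\bigl[e^{itY}(F(t-iu/2)-1)\bigr]\,dt.
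\]
Abbreviate $F=F(t-iu/2)$. The expectation under the integral has modulus at most $2$ for every $t$.
For $|t|\le\tau/4$, Lemma \ref{L-filter} and \eqref{F-param} give $|1-\bE F|\le C(n_0L)^{-2}$, and
hence $\bE|F-1|^2\le2-2\,\re\bE F\le2C(n_0L)^{-2}$. For such $t$ the modulus is therefore at most
\[
|1-\bE F|+|t|\,(\bE Y^2)^{1/2}(\bE|F-1|^2)^{1/2}
\le C'\Bigl(\frac1{(n_0L)^2}+\frac{|t|}{n_0L}\Bigr).
\]
Integrating, and using $\tau\ge n_0$, we obtain
\[
|(A\xi)(x)-\bE\,\xi(x+Y)|
\le C''\Bigl(\frac1{(n_0L)^2}+\frac1{n_0L^2}+\frac1{(\tau L)^2}\Bigr)\le\frac{3C''}{n_0L^2},
\]
where $C''$ does not depend on $n_0$. Fix $n_0\ge3C''/c_0$. Lemma \ref{L-walk} now implies
$(A\xi)(x)\ge\lambda\xi(x)>0$ on $S$. Thus there is a positive diagonal contraction $\Lambda$ on
$\bC^S$ with
\begin{equation}\label{F-eigen}
\Lambda A\xi=\lambda\xi.
\end{equation}

{\it Step 4. The test.}\enspace
Let $V:=\Lambda[W_{xy}]_{x,y\in S}$, which is a contraction. Let $D:=\mathrm{diag}(e^x)_{x\in S}$,
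and let $\varphi\in\bC^S$ be the unit vector proportional to $D^{u/2}\xi$. Write $V^{(j)}$ for $V$
with its entries placed in the $j$th copy of $\M$. Define a column over
$\M^{\overline\otimes n}$ and a test by
\[
a=(a_x)_{x\in S}:=V^{(n)}\cdots V^{(1)}\varphi,\qquad T_n:=a^*a=\sum_xa_x^*a_x.
\]

We first check that $T_n$ has memory $m$. Let $\B$ be the algebra of $S\times S$ matrices $b$ with
$b_{xx'}=0$ unless $x\equiv x'$. Since $L\le m\delta$, each residue class has at most $m$ points in
$S$, so $\B$ is an $m$-register. By orthogonality of the $p_k$, we have $V_{xy}^*V_{x'y'}=0$ unless
$y-x\equiv y'-x'$. Hence $V^*bV\in\B\otimes\M$ for $b\in\B$, and
\[
\Gamma(b\oplus c):=\bigl(V^*bV+c(1-V^*V)\bigr)\oplus c1
\]
is a unital completely positive map from $\B\oplus\bC$ to $(\B\oplus\bC)\otimes\M$. Starting from
the vector state of $\varphi$ on $\B$, applying $\Gamma$ to each copy and ending with $1\oplus0$
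produces $T_n$.

Next, each $a_x$ is a finite sum of elementary tensors, so \eqref{F-symbol} applies factor by
factor. Let $G_1,\dots,G_n$ be independent copies of $[G^{1/2}_{xy}]_{x,y\in S}$. By
\eqref{F-weight} and \eqref{F-mean},
\[
\sigma^{\otimes n}(T_n)
=e^{-nr}\,\bE\bigl\|D^{1/2}\Lambda G_n\cdots\Lambda G_1D^{-1/2}\varphi\bigr\|^2\le e^{L-nr}.
\]
By \eqref{F-zeta}, the Cauchy--Schwarz inequality, \eqref{F-weight} and \eqref{F-eigen},
\begin{align*}
\rho^{\otimes n}(T_n)
&\ge e^{n\psi(u)}\sum_x\bigl|\<(h_\omega^{1/2})^{\otimes n},a_x\zeta^{\otimes n}\>\bigr|^2\\
&=e^{n(\psi(u)-ur)}\bigl\|D^{u/2}(\Lambda A)^nD^{-u/2}\varphi\bigr\|^2
=\lambda^{2n}e^{n(\psi(u)-ur)}.
\end{align*}
The tests $e^{-L}T_n$ thus give $sc_r^{(m)}\le ur-\psi(u)-2\log\lambda$. Finally,
$-2\log\lambda\le4C_0L^{-2}=4C_0n_0^4\,\eps$.
\end{proof}

The identity in the next lemma was found for matrices in \cite{BMS}. On von Neumann algebras,
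\cite[Corollary 2.3]{KR} identifies $r_u$ as the left derivative. We need the two-sided derivative,
which follows quickly from the above.

\begin{lemma}\label{L-diff}
The function $\psi$ is convex and differentiable on $(0,u_*)$, and $\psi'(u)=r_u$.
\end{lemma}

\begin{proof}
Let $u,u'\in(0,u_*)$. Lemma \ref{L-moment}\,(ii), Proposition \ref{P-upper} and \eqref{F-log} give
$u'r_u-\psi(u')\le sc_{r_u}\le ur_u-\psi(u)$. Hence $\psi(u')\ge\psi(u)+(u'-u)r_u$, and $\psi$ is
convex. With $Z$ taken at $u$, and $u'$ close to $u$, the same results at the rate $r_{u'}$ give
\[
\psi(u')-u'r_{u'}\le-sc_{r_{u'}}\le\psi(u)-u'r_{u'}+(1-u')\log\bE e^{\frac{u'-u}{1-u'}Z}.
\]
By Lemma \ref{L-moment}\,(i), the last term is $(u'-u)r_u+O((u'-u)^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-main}]
Write $sc_r^{(\infty)}:=\lim_msc_r^{(m)}$. By Lemma \ref{L-moment}\,(ii),
$sc_r^{(\infty)}\ge sc_r\ge\max\{0,H_r^*\}$. It remains to bound $sc_r^{(\infty)}$ from above.

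Assume first that $\rho$ is dominated by a multiple of $\sigma$, so that $u_*=1$. Proposition
\ref{P-upper}, \eqref{F-log}, and the monotonicity and Lipschitz continuity in $r$ give
\begin{equation}\label{F-all}
sc_r^{(\infty)}\le ur_u-\psi(u)+\max\{0,r-r_u\},\qquad0<u<1.
\end{equation}
By Lemma \ref{L-diff}, $r_u$ is continuous and non-decreasing in $u$. So one of the following holds.
\begin{itemize}
\item $r=r_u$ for some $u$. Then the right-hand side of \eqref{F-all} is at most $H_r^*$ for this $u$.
\item $r<r_u$ for all $u$. Then the right-hand side tends to $0$ as $u\searrow0$.
\item $r>r_u$ for all $u$. Then for $u\ge1/2$ the right-hand side equals
$ur-\psi(u)+(1-u)(r-r_u)\le H_r^*+(1-u)(r-r_{1/2})$, and we let $u\nearrow1$.
\end{itemize}
This proves the dominated case. It extends to unnormalized $\sigma$, because replacing $\sigma$ by
$\lambda\sigma$ amounts to replacing $r$ by $r+\log\lambda$ in all the quantities involved.

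In general let $\sigma_\eps:=\sigma+\eps\rho$ for $\eps>0$, and let $\psi_\eps$ be the function
$\psi$ of the pair $(\rho,\sigma_\eps)$. It extends continuously to $[0,1]$, with $\psi_\eps(0)=0$
and $\psi_\eps(1)=\sup_\alpha D_\alpha^*(\rho\|\sigma_\eps)$. Since $\sigma\le\sigma_\eps$, the
dominated case gives
\[
sc_r^{(\infty)}(\rho\|\sigma)\le sc_r^{(\infty)}(\rho\|\sigma_\eps)
=\max_{0\le u\le1}\{ur-\psi_\eps(u)\}.
\]
As $\eps\searrow0$, the continuous functions $ur-\psi_\eps(u)$ decrease. By compactness of $[0,1]$,
their maxima converge to the maximum of their pointwise limit. Moreover,
$D_\alpha^*(\rho\|\sigma_\eps)\nearrow D_\alpha^*(\rho\|\sigma)$ by monotonicity and lower
semi-continuity. So the limit is $0$ at $u=0$, it is $ur-\psi(u)\le H_r^*$ on $(0,1)$, and it is
$r-\sup_\alpha D_\alpha^*(\rho\|\sigma)\le H_r^*$ at $u=1$.
\end{proof}

\subsection{The cost of a finite quantum memory}\label{Sec-3.3}

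We now bound the performance of all tests with memory $m$.

\begin{proposition}\label{P-lower}
Let $u\in(0,u_*)$ and $r=r_u$, and assume that $\rho$ does not commute with $\sigma$. Then there is
$c>0$ such that $\ex_m\ge c\,\cE_m[d^2]$ for all $m\in\bN$.
\end{proposition}

We first prove a recovery lemma. It says that if a channel nearly preserves $\psi(u)$, then one map
approximately recovers the modular orbit of the input escort state from that of the output escort
state.

\begin{lemma}\label{L-recovery}
Let $\rho,\sigma$ be normal states on a von Neumann algebra $\N$, with $\psi(u)<+\infty$. Let $\B$
be a finite-dimensional $C^*$-algebra and $\Phi:\B\to\N$ be unital and completely positive. Assume
that $\sigma$ and $\bar\sigma:=\sigma\circ\Phi$ are faithful. Denote by $\bar\psi$, $\bar\omega$ and
$\bar\omega_t$ the objects associated with the pair $(\rho\circ\Phi,\bar\sigma)$, and put
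$\ell:=\psi(u)-\bar\psi(u)$. Then $\ell\ge0$, and there are a unital positive map $R:\N\to\B$ and a
continuous function $\nu\ge0$ such that
\[
\int_\bR e^{-2\pi|t|}\nu(t)\,dt\le\frac{\ell}{u(1-u)^2},\qquad
\bar\omega_t(R(P))\le2\omega_t(P)+2\nu(t)
\]
for all $t\in\bR$ and all $P\in\N$ with $0\le P\le1$.
\end{lemma}

\begin{proof}
Identify states on $\B$ with density matrices. Let $R$ be the Petz dual of $\Phi$, defined by
\[
\Tr\bigl(R(x)\bar\sigma^{1/2}b\bar\sigma^{1/2}\bigr)
=\tr\bigl(xh_\sigma^{1/2}\Phi(b)h_\sigma^{1/2}\bigr),\qquad x\in\N,\ b\in\B.
\]
It is unital and positive. By complete positivity of $\Phi$, the form
\[
\<\xi_1\otimes b_1,\xi_2\otimes b_2\>:=\tr\bigl(\xi_2\Phi(b_2b_1^*)\xi_1^*\bigr)
\]
on the algebraic tensor product of $L^2(\N)$ and $\B$ is positive semi-definite. Separation and
completion give a Hilbert space, on which $\N$ is represented by left multiplication in the first
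factor. In this space $\|\xi\otimes b\|\le\|\xi\|_2\|b\|$. Hence
\[
\Xi(z):=\eta(z)\otimes\bar\sigma^{-z}\bar\omega^z,\qquad0\le\re z\le1/2,
\]
is bounded and continuous, and analytic in the interior. We evaluate it on the two boundary lines
and at $u/2$.

First, $\eta(it)\eta(it)^*=h_\omega$ and $\|\bar\sigma^{-it}\bar\omega^{it}\|\le1$, so
\begin{equation}\label{F-left}
\|x\,\Xi(it)\|^2\le\omega(x^*x),\qquad x\in\N.
\end{equation}
Second, $\Xi(1/2+it)=w_{-t}\Xi_t$ with
$\Xi_t:=h_\sigma^{1/2}\otimes\bar\sigma^{-1/2-it}\bar\omega^{1/2+it}$. The definition of $R$ gives
\[
\<\Xi_t,x\,\Xi_t\>=\Tr\bigl(R(x)\bar\sigma^{-it}\bar\omega\bar\sigma^{it}\bigr)
=\bar\omega_t(R(x)).
\]
In particular $\|\Xi_t\|=1$. Third, \eqref{F-escort} for the two pairs gives
\[
\|\Xi(u/2)\|^2
=e^{-\psi(u)}\,\rho\circ\Phi\bigl(\bar\sigma^{-u/2}\bar\omega^u\bar\sigma^{-u/2}\bigr)=e^{-\ell}.
\]

The Poisson formula for the strip reads $\Xi(u/2)=(1-u)\Omega_0+u\Omega_1$, where
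$\Omega_0:=\int\Xi(it)\beta_0(t)\,dt$ and $\Omega_1:=\int\Xi(1/2+it)\beta_1(t)\,dt$, with the
probability densities
\[
\beta_0(t)=\frac{\sin\pi u}{(1-u)(\cosh2\pi t-\cos\pi u)},\qquad
\beta_1(t)=\frac{\sin\pi u}{u(\cosh2\pi t+\cos\pi u)}.
\]
Both $\Omega_0$ and $\Omega_1$ have norm at most $1$. Hence
\[
e^{-\ell}\le1-2u(1-u)\bigl(1-\re\<\Omega_0,\Omega_1\>\bigr)\le1.
\]
Set $\nu(t):=\|\Xi_t-w_{-t}^*\Omega_0\|^2\le2-2\,\re\<\Omega_0,\Xi(1/2+it)\>$. Then
$\int\nu\beta_1\le\ell/(u(1-u))$. As $\beta_1(t)\ge(1-u)e^{-2\pi|t|}$, the first asserted inequality
follows.

By the triangle inequality, \eqref{F-left} also holds for $\Omega_0$. Therefore
\[
\|P^{1/2}w_{-t}^*\Omega_0\|^2\le\omega(w_{-t}Pw_{-t}^*)=\omega_t(P),
\]
and so $\bar\omega_t(R(P))=\|P^{1/2}\Xi_t\|^2\le2\omega_t(P)+2\nu(t)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P-lower}]
By Lemma \ref{L-diff}, $H_r^*=ur-\psi(u)$. Fix $m$ and $\eps>\ex_m$. We show that
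$\cE_m[d^2]\le C\eps$, where all constants depend only on $\rho,\sigma,u$.

{\it Step 1. A time preceded by small losses.}\enspace
For a sufficiently large $n$ there is a test $T=\Phi_n(b)$ as in Definition \ref{D-memory} with
\[
\sigma^{\otimes n}(T)\le e^{-nr},\qquad\rho^{\otimes n}(T)>e^{1-n(H_r^*+\eps)}.
\]
Let $\rho^{[j]}:=\rho^{\otimes j}\circ\Phi_j$ and $\sigma^{[j]}:=\sigma^{\otimes j}\circ\Phi_j$. We may
assume that each $\sigma^{[j]}$ is faithful. Indeed, let $q_j:=s(\sigma^{[j]})$. As $\sigma$ is
faithful, $\Phi_j(1-q_j)=0$, so $\Phi_j=\Phi_j(q_j\cdot q_j)$. Also, the compression of
$\Gamma_j(1-q_j)$ by $q_{j-1}\otimes1$ vanishes. We can thus replace $\B_j$ by $q_j\B_jq_j$,
$\Gamma_j$ by its compression, and $b$ by $q_nbq_n$, without changing $T$.

Let $\psi^{[j]}$ and $\omega^{[j]}$ be associated with $(\rho^{[j]},\sigma^{[j]})$, and put
$\ell_j:=j\psi(u)-\psi^{[j]}(u)$. Then $\ell_0=0$, and $\ell_j\ge0$ by Lemma \ref{L-recovery}. Lemma
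\ref{L-moment}\,(ii), applied to $b\in\B_n$, gives $\rho^{\otimes n}(T)\le e^{-nH_r^*-\ell_n}$. Hence
$n\eps-\ell_n>1$. Choose $j\in\{0,\dots,n\}$ maximizing $j\eps-\ell_j$. Then
\begin{equation}\label{F-record}
j\eps>1,\qquad\ell_j-\ell_{j-k}\le k\eps\quad(1\le k\le j).
\end{equation}

{\it Step 2. The dimension constraint.}\enspace
Write $\bar\omega_t$ for the orbit of $\omega^{[j]}$ under the modular group of $\sigma^{[j]}$. This
group acts on each summand of $\B_j$ by a group of unitary conjugations. So
$\bar\omega_t=\bigoplus_x\pi_x\mu_{x,t}$, where the probabilities $\pi_x$ do not depend on $t$ and
the $\mu_{x,t}$ are density matrices of size at most $m$. The quantity
\[
\Pi(t):=\sum_x\pi_x\Tr(\mu_{x,s}\,\mu_{x,s+t})\in[0,1]
\]
is independent of $s$ and even in $t$. The average of $\mu_{x,t}$ over $t\in[0,t_1]$ is a density
matrix, and the trace of its square is at least $1/m$. Consequently
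\begin{equation}\label{F-dim}
\frac1m\le\frac1{t_1^2}\int_0^{t_1}\!\!\int_0^{t_1}\Pi(t-s)\,ds\,dt
\le\frac2{t_1}\int_0^{t_1}\Pi(t)\,dt,\qquad t_1>0.
\end{equation}

{\it Step 3. Decay of the overlap.}\enspace
For $1\le k\le j$, apply Lemma \ref{L-recovery} to the map
$\B_j\to\B_{j-k}\otimes\M^{\overline\otimes k}$ composed of $\Gamma_j,\dots,\Gamma_{j-k+1}$, and to the
states $\rho^{[j-k]}\otimes\rho^{\otimes k}$ and $\sigma^{[j-k]}\otimes\sigma^{\otimes k}$. Their
escort state is $\omega^{[j-k]}\otimes\omega^{\otimes k}$, and the loss is
$\ell_j-\ell_{j-k}\le k\eps$.

Let $s\in\bR$ and $t\ge0$. By the Powers--St\o rmer inequality there is a test
$P\in\M^{\overline\otimes k}$ with
\[
\omega_s^{\otimes k}(P)+\omega_{s+t}^{\otimes k}(1-P)
\le\<h_{\omega_s}^{1/2},h_{\omega_{s+t}}^{1/2}\>^k=\bigl(1-d(t)^2/2\bigr)^k\le e^{-kd(t)^2/2}.
\]
For density matrices $\mu,\mu'$ and $0\le Q\le1$, inserting $1=Q+(1-Q)$ into
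$\|\mu^{1/2}\mu'^{1/2}\|_2$ gives $\Tr(\mu\mu')\le2\Tr(\mu Q)+2\Tr(\mu'(1-Q))$. We use this in each
summand, with $Q:=R(1\otimes P)$, and obtain
\[
\Pi(t)\le2\bar\omega_s(Q)+2\bar\omega_{s+t}(1-Q)\le4e^{-kd(t)^2/2}+4\nu(s)+4\nu(s+t).
\]
Integration over $s\in[0,1]$ yields, for a constant $C\ge1$,
\[
\Pi(t)\le4e^{-kd(t)^2/2}+Ck\eps e^{2\pi t}.
\]
For $k>j$ this holds trivially, by \eqref{F-record} and $\Pi\le1$. So it holds for all $k\in\bN$.

Put $y:=d(t)^2/(\eps e^{2\pi t})$. If $y\ge1$, take $k:=\lceil y^{1/4}/d(t)^2\rceil$. Since
$d(t)^2\le2$, we have $k\le3y^{1/4}/d(t)^2$, and so $\Pi(t)\le4e^{-y^{1/4}/2}+3Cy^{-3/4}$. In all
cases, with a new constant,
\begin{equation}\label{F-overlap}
\Pi(t)\le C\min\Bigl\{1,\Bigl(\frac{\eps e^{2\pi t}}{d(t)^2}\Bigr)^{3/4}\Bigr\},\qquad t\ge0.
\end{equation}

{\it Step 4. An approximate period.}\enspace
There are $a>0$ and $t_0\in(0,1]$ with
\begin{equation}\label{F-linear}
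d(t)\ge at,\qquad0\le t\le t_0.
\end{equation}
Indeed, Lemma \ref{L-orbit}\,(i) and non-commutation give $t'>0$ with $d(t')>0$. Choose $t_0$ with
$d\le d(t')/2$ on $[0,t_0]$. For $0<t\le t_0$, dividing $t'$ by $t$ with remainder and using
subadditivity gives $d(t')\le(t'/t)d(t)+d(t')/2$, which is \eqref{F-linear}.

We claim that there is a constant $C_1$ such that for every $t_1>0$,
\begin{equation}\label{F-claim}
d(t)^2\ge\eps e^{8\pi t}\ \text{ whenever $t_0\le t\le t_1$}
\quad\Longrightarrow\quad\int_0^{t_1}\Pi(t)\,dt\le C_1\sqrt\eps.
\end{equation}
By \eqref{F-overlap} and \eqref{F-linear}, the integral over $[0,t_0]$ is at most
$C\int_0^\infty\min\{1,(\eps/t^2)^{3/4}\}\,dt=3C\sqrt\eps$. Next let $l\ge1$ be such that
$I:=[lt_0,(l+1)t_0]\cap[0,t_1]$ is non-empty, and let $t_I$ minimize $d$ on $I$. For $t\in I$,
\[
a|t-t_I|\le d(t-t_I)\le2d(t),\qquad d(t)\ge d_l:=\sqrt\eps\,e^{4\pi lt_0}.
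\]
Hence
\[
\int_Id(t)^{-3/2}\,dt\le\int_\bR\max\{d_l,a|t|/2\}^{-3/2}\,dt=\frac{12}a\,d_l^{-1/2}.
\]
By \eqref{F-overlap}, $\int_I\Pi\le C\sqrt\eps\,e^{-\pi lt_0/2}$. Summing over $l$ proves
\eqref{F-claim}.

Now take $t_1:=3C_1m\sqrt\eps$. The conclusion of \eqref{F-claim} then contradicts \eqref{F-dim}. So
there is $t$ with $t_0\le t\le t_1$ and $e^{-8\pi t}d(t)^2<\eps$. For an integer
$n_1\ge\max\{8\pi,1/t_0\}$ we have $n_1t\ge1$ and $d(n_1t)\le n_1d(t)$, and therefore
\[
\cE_m[d^2]\le\frac{(n_1t)^2}{m^2}+e^{-n_1t}d(n_1t)^2\le n_1^2(9C_1^2+1)\,\eps.
\]
Letting $\eps\searrow\ex_m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-rate}]
By Lemma \ref{L-diff}, $r=r_u$ and $H_r^*=ur-\psi(u)$ for some $u\in(0,u_*)$. Propositions
\ref{P-upper} and \ref{P-lower} give
\begin{equation}\label{F-two}
c\,\cE_m[d^2]\le\ex_m\le C\,\cE_m[\Theta].
\end{equation}

(i)\enspace This follows from $\cE_m[d^2]\ge m^{-2}$ and \eqref{F-log}.

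(ii)\enspace A periodic orbit has a period $t\ge1$. Then $\Theta(t)=0$ by Lemma \ref{L-orbit}\,(ii),
so $\cE_m[\Theta]\le t^2/m^2$. If the orbit is not periodic, then $d>0$ on $(0,+\infty)$ by Lemma
\ref{L-orbit}\,(i). For every $t_1\ge1$,
\[
m^2\cE_m[d^2]\ge\min\Bigl\{t_1^2,\ m^2e^{-t_1}\min_{1\le t\le t_1}d(t)^2\Bigr\},
\]
and the right-hand side equals $t_1^2$ for large $m$.

(iii)\enspace The hypothesis excludes periodicity. By Lemma \ref{L-orbit}\,(i) and continuity of
$d$, there are $b,c'>0$ with $e^{-t}d(t)^2\ge c'e^{-bt}$ for all $t\ge1$. Considering separately
$t\ge b^{-1}\log m$ and $t<b^{-1}\log m$, we get
\[
\cE_m[d^2]\ge\min\Bigl\{\frac{\log^2m}{b^2m^2},\ \frac{c'}m\Bigr\}.
\]
The matching upper bound is in (i).

(iv)\enspace This follows from \eqref{F-two} and Lemma \ref{L-orbit}\,(iii).
\end{proof}

\begin{remark}
In the setting of Theorem \ref{T-rate}, the number of qubits needed to come within $\eps$ of $H_r^*$
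is $\frac12\log_2(1/\eps)+O(1)$ for a periodic orbit. In case (iii) it is
$\frac12\log_2(1/\eps)+\log_2\log(1/\eps)+O(1)$. Moreover, $P_n^{(m)}(r)\le e^{-n\,sc_r^{(m)}}$ for
all $n$. Hence $-\frac1n\log P_n^{(m_n)}(r)\to H_r^*$ if and only if $m_n\to\infty$.
\end{remark}

\begin{example}\label{E-qutrit}
For a non-commuting pair of qubit states with $\sigma$ faithful, the orbit is periodic, so
$\ex_m\asymp m^{-2}$ at every regular rate. In dimension three, let $\sigma$ be proportional to
$\mathrm{diag}(1,2,2^\vartheta)$, and let $\rho$ be a density matrix with no zero entry. With
$s:=t\log2/(2\pi)$, the norm $\|\rho_t-\rho\|$ is comparable to
$\mathrm{dist}(s,\bZ)+\mathrm{dist}(\vartheta s,\bZ)$. At a regular rate we find the following.
\begin{itemize}
\item If $\vartheta$ is rational, then $\ex_m\asymp m^{-2}$.
\item If $\vartheta$ is irrational and not a Liouville number, as is the case for almost every
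$\vartheta$, then $\ex_m\asymp m^{-2}\log^2m$.
\item If $\vartheta$ is irrational and $\mathrm{dist}(q\vartheta,\bZ)\le e^{-q^2}$ for infinitely many
$q\in\bN$, then (iv) gives $\ex_m=O(m^{-2}\log m)$ along the corresponding
$m=\lceil e^{q^2}\rceil$. So the hypothesis of (iii) cannot be weakened to aperiodicity.
\end{itemize}
\end{example}

\begin{example}
Let $\sigma$ be faithful. If its modular group is periodic, as for the Powers states of type
III$_\lambda$, then every orbit is periodic. If the modular group is mixing, that is,
$\varsigma_t(x)\to\sigma(x)1$ in the weak* topology for every $x$, then
$\liminf_{t\to\infty}\|\rho_t-\rho\|\ge\|\sigma-\rho\|$. In that case $\ex_m\asymp m^{-2}\log^2m$ for
every $\rho\ne\sigma$ and every regular rate.
\end{example}

\begin{remark}
Two cases are not settled here. At rates that are not regular we prove convergence but do not
determine its order. On infinite-dimensional algebras, for aperiodic orbits that violate the
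hypothesis of (iii), we have the bounds \eqref{F-two} but have not shown that they match.
\end{remark}

\section{The $C^*$-algebra case}\label{Sec-4}

Let $\rho,\sigma$ be states on a unital $C^*$-algebra $\cA$, and let $\tilde\rho,\tilde\sigma$ be
their normal extensions to $\M:=\cA^{**}$. Following \cite[Definition 4.1]{HM}, one sets
$D_\alpha^*(\rho\|\sigma):=D_\alpha^*(\tilde\rho\|\tilde\sigma)$. We likewise define $H_r^*$, regular
rates, commutation and the modular orbit through $\tilde\rho,\tilde\sigma$. The exponents, on the
other hand, are defined in $\cA$ itself. For $sc_r(\rho\|\sigma)$ we use tests in the minimal tensor
powers of $\cA$. For $sc_r^{(m)}(\rho\|\sigma)$ we use Definition \ref{D-memory} with maps
$\Gamma_j:\B_j\to\B_{j-1}\otimes\cA$.

\begin{lemma}\label{L-C}
For all $m$ and $r$, $sc_r^{(m)}(\rho\|\sigma)=sc_r^{(m)}(\tilde\rho\|\tilde\sigma)$.
\end{lemma}

\begin{proof}
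Since $\cA\subseteq\M$, the inequality $\ge$ is clear. Conversely, let $\Gamma:\B\to\B'\otimes\M$ be
unital and completely positive, where $\B,\B'$ are finite-dimensional. Taking square roots of the
Choi matrices of $\Gamma$ on the summands of $\B$, we can write $\Gamma(b)=V^*(\pi(b)\otimes1)V$.
Here $\pi$ is a finite-dimensional unital representation of $\B$, and $V$ is a finite column over
$\B'\otimes\M$ with $V^*V=1$. By Kaplansky's density theorem, $V$ is a strong limit of contractive
columns $V_i$ over $\B'\otimes\cA$. For any state $\varphi$ on $\B$, the maps
\[
b\longmapsto V_i^*(\pi(b)\otimes1)V_i+\varphi(b)(1-V_i^*V_i)
\]
are unital and completely positive, take values in $\B'\otimes\cA$, and converge to $\Gamma$
pointwise in the weak* topology.

Approximate each of $\Gamma_1,\dots,\Gamma_n$ in this way. The probability
$\tilde\rho^{\otimes n}(\Phi_n(b))$ is obtained by applying to $b$ the composition of the maps
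$(\id\otimes\tilde\rho)\circ\Gamma_j$ between finite-dimensional spaces, and similarly for
$\tilde\sigma$. So both probabilities converge. Multiplying the approximating tests by scalars
tending to $1$ restores the constraint on $\sigma^{\otimes n}(T)$. Thus $P_n^{(m)}(r)$ is the same
over $\cA$ as over $\M$.
\end{proof}

\begin{theorem}\label{T-C}
Theorems \ref{T-main} and \ref{T-rate} hold, under their respective assumptions on the states and
the rate, for states on any unital $C^*$-algebra.
\end{theorem}

\begin{proof}
The tensor powers of the universal representation map tests over $\cA$ to tests over $\M$ with the
same probabilities. Hence, by Lemma \ref{L-C},
\[
sc_r(\tilde\rho\|\tilde\sigma)\le sc_r(\rho\|\sigma)\le sc_r^{(m)}(\rho\|\sigma)
=sc_r^{(m)}(\tilde\rho\|\tilde\sigma).
\]
Now apply the two theorems to $\tilde\rho,\tilde\sigma$.
\end{proof}

\appendix

\section{An analytic filter}\label{Sec-A}

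The function below allows the test of Proposition \ref{P-upper} to add a real increment to a
position stored on a lattice of spacing $2\pi/\tau$.

\begin{lemma}\label{L-filter}
There is an absolute constant $C$ with the following property. For $\tau\ge1$ and $\theta>0$ there
is an even function $f$, analytic and exponentially decaying on the strip $|\im z|\le1$, such that:
\begin{itemize}
\item[\rm(i)] $f(t)\ge0$ and $\sum_{n\in\bZ}f(t+n\tau)\le1$ for all $t\in\bR$.
\item[\rm(ii)] Let $\chi$ be a random variable with $|\chi|=1$ and $|1-\bE\chi|\le\theta$, and put
$F(z):=\sum_{n\in\bZ}f(z+n\tau)\chi^n$. Then $\bE|F(z)|^2\le1$ for $|\im z|\le1/2$. If in addition
$|\re z|\le\tau/4$, then $|1-\bE F(z)|\le C\theta e^{-\tau/4}$.
\end{itemize}
\end{lemma}

\begin{proof}
Define
\begin{align*}
f_0(z)&:=\frac12\Bigl(\tanh\frac{z+\tau/2}2-\tanh\frac{z-\tau/2}2\Bigr)
=\frac{\sinh(\tau/2)}{\cosh z+\cosh(\tau/2)},\\
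q(z)&:=\sum_{n\in\bZ}\frac1{\cosh(z+n\tau+\tau/2)}.
\end{align*}
Both functions are even, positive on $\bR$, and analytic on $|\im z|\le1$, where $\re\cosh z>0$. On
this strip $f_0$ decays exponentially, $\sum_nf_0(z+n\tau)=1$ by telescoping, and $q$ is
$\tau$-periodic with $\re q>0$.

Let $z=x+iy$ with $|y|\le1/2$. Then $\frac13e^{|x|}\le\re\cosh z\le|\cosh z|\le e^{|x|}$, and so
\[
|f_0(z)|\le\tfrac32e^{\tau/2-|x|},\qquad
\tfrac13e^{-|x|}\le\re\frac1{\cosh z}\le\frac1{|\cosh z|}\le3e^{-|x|}.
\]
Suppose also that $|x|\le\tau/2$, and put $\gamma:=e^{|x|-\tau/2}\le1$. Since $\tau\ge1$, these
bounds give an absolute constant $C_1$ such that
\[
\re q(z)\ge\gamma/3,\qquad|q(z)|\le C_1\gamma,\qquad\sum_nn^2|f_0(z+n\tau)|\le C_1\gamma.
\]

Set $a:=3(C_1+C_1^2)$ and $f:=f_0\,e^{-a\theta q}$. Then (i) is clear. For (ii), note that $|F|$ is
$\tau$-periodic, so we may assume $|x|\le\tau/2$. We have
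\[
F(z)=e^{-a\theta q(z)}(1+J),\qquad J:=\sum_{n\ne0}f_0(z+n\tau)(\chi^n-1).
\]
Here $|J|\le C_1\gamma|\chi-1|$. By \eqref{F-chi}, $|\bE J|\le C_1\theta\gamma$ and
$\bE|J|^2\le2C_1^2\theta\gamma$. Therefore
\[
\bE|F(z)|^2\le e^{-2a\theta\gamma/3}\bigl(1+2(C_1+C_1^2)\theta\gamma\bigr)\le1.
\]
Finally, $|1-\bE F(z)|\le a\theta|q(z)|+|\bE J|\le(a+1)C_1\theta\gamma$, and $\gamma\le e^{-\tau/4}$
when $|x|\le\tau/4$.
\end{proof}

\section{A random walk in an interval}\label{Sec-B}

\begin{lemma}\label{L-walk}
Let $Y$ be a real random variable with $\bE Y=0$, $\bE Y^2>0$ and $\bE|Y|^3<+\infty$. There are
$c_0,C_0,L_0>0$ such that for $L\ge L_0$ the function $\xi(x):=\sin^2(\pi x/L)1_{[0,L]}(x)$ satisfies
\[
\bE\,\xi(x+Y)\ge\Bigl(1-\frac{C_0}{L^2}\Bigr)\xi(x)+\frac{c_0}{L^2},\qquad0\le x\le L.
\]
\end{lemma}

\begin{proof}
Replacing $(x,Y)$ by $(L-x,-Y)$ if necessary, we may assume $x\le L/2$. Let
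$g(x):=\sin^2(\pi x/L)$ on $\bR$. Since $g''=2\pi^2L^{-2}(1-2g)$ and $|g'''|\le4\pi^3L^{-3}$,
Taylor's formula gives
\[
\bE\,g(x+Y)\ge\xi(x)+\frac{\pi^2\,\bE Y^2}{L^2}\bigl(1-2\xi(x)\bigr)-O(L^{-3}).
\]
If $x+Y\notin[0,L]$, then $Y<0$ or $Y>L/2$. In that event $x+Y$ lies within $|Y|$ of a zero of $g$,
so $g(x+Y)\le\pi^2Y^2/L^2$. As $\bE[Y^21_{\{Y>L/2\}}]=O(L^{-1})$, we get, uniformly in $x$,
\[
\bE\,\xi(x+Y)\ge\Bigl(1-\frac{2\pi^2\,\bE Y^2}{L^2}\Bigr)\xi(x)
+\frac{\pi^2}{L^2}\,\bE\bigl[Y^21_{\{Y>0\}}\bigr]-O(L^{-3}).
\]
The last expectation is positive for both $Y$ and $-Y$, because $Y$ is centered and not zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ab} J.~\AA berg, Catalytic coherence, Phys. Rev. Lett. 113 (2014), 150402.

\bibitem{BMS} N.~Bao, M.~Moosa and I.~Shehzad, The holographic dual of R\'enyi relative entropy,
J. High Energy Phys. 08 (2019), 099.

\bibitem{BST} M.~Berta, V.~B.~Scholz and M.~Tomamichel, R\'enyi divergences as weighted
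non-commutative vector-valued $L_p$-spaces, Ann. Henri Poincar\'e 19 (2018), 1843--1867.

\bibitem{BCZ} R.~Blume-Kohout, S.~Croke and M.~Zwolak, Ideal state discrimination with an
$O(1)$-qubit quantum computer, arXiv:1201.6625.

\bibitem{FH} T.~Faulkner and S.~Hollands, Approximate recoverability and relative entropy II:
2-positive channels of general v. Neumann algebras, arXiv:2010.05513.

\bibitem{FGR} O.~Fawzi, L.~Gao and M.~Rahaman, Asymptotic equipartition theorems in von Neumann
algebras, Ann. Henri Poincar\'e 27 (2026), 95--141.

\bibitem{Hi1} F.~Hiai, \emph{Quantum $f$-Divergences in von Neumann Algebras}, Springer, 2021.

\bibitem{Hi2} F.~Hiai, \emph{Lectures on Selected Topics in von Neumann Algebras}, EMS Press, 2021.

\bibitem{HM} F.~Hiai and M.~Mosonyi, Quantum R\'enyi divergences and the strong converse exponent of
state discrimination in operator algebras, Ann. Henri Poincar\'e 24 (2023), 1681--1724;
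arXiv:2110.07320.

\bibitem{HMT} F.~Hiai, M.~Mosonyi and M.~Tomamichel, Hockey stick $f$-divergences, arXiv:2607.08760.

\bibitem{HN} F.~Hiai and Y.~Nakamura, Distance between unitary orbits in von Neumann algebras (with
an appendix by H.~Kosaki), Pacific J. Math. 138 (1989), 259--294.

\bibitem{Je} A.~Jen\v cov\'a, R\'enyi relative entropies and noncommutative $L_p$-spaces, Ann. Henri
Poincar\'e 19 (2018), 2513--2542.

\bibitem{JL} M.~Junge and N.~LaRacuente, Strong converse rate for asymptotic hypothesis testing in
type III, arXiv:2507.07989.

\bibitem{JRSWW} M.~Junge, R.~Renner, D.~Sutter, M.~M.~Wilde and A.~Winter, Universal recovery maps
and approximate sufficiency of quantum relative entropy, Ann. Henri Poincar\'e 19 (2018), 2955--2978.

\bibitem{KR} T.~Kibe and P.~Roy, Integral representations of quantum R\'enyi divergences on von
Neumann algebras, arXiv:2608.21214.

\bibitem{Li} K.~Li, Second-order asymptotics for quantum hypothesis testing, Ann. Statist. 42 (2014),
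171--189.

\bibitem{Mog} A.~A.~Mogul'skii, Small deviations in a space of trajectories, Theory Probab. Appl. 19
(1975), 726--736.

\bibitem{Mo} M.~Mosonyi, The strong converse exponent of discriminating infinite-dimensional quantum
states, arXiv:2107.08036.

\bibitem{MO} M.~Mosonyi and T.~Ogawa, Quantum hypothesis testing and the operational interpretation
of the quantum R\'enyi relative entropies, Comm. Math. Phys. 334 (2015), 1617--1648.

\bibitem{MDSFT} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr and M.~Tomamichel, On quantum
R\'enyi entropies: a new generalization and some properties, J. Math. Phys. 54 (2013), 122203.

\bibitem{NS} M.~Nussbaum and A.~Szko\l a, The Chernoff lower bound for symmetric quantum hypothesis
testing, Ann. Statist. 37 (2009), 1040--1057.

\bibitem{PW} Y.~Pautrat and S.~Wang, Ke Li's lemma for quantum hypothesis testing in general von
Neumann algebras, Ann. Henri Poincar\'e 24 (2023), 2323--2339.

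\bibitem{Wi} M.~M.~Wilde, Recoverability in quantum information theory, Proc. R. Soc. A 471 (2015),
20150338.

\bibitem{WWY} M.~M.~Wilde, A.~Winter and D.~Yang, Strong converse for the classical capacity of
entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy, Comm. Math.
Phys. 331 (2014), 593--622.

\bibitem{YCH} Y.~Yang, G.~Chiribella and M.~Hayashi, Quantum stopwatch: how to store time in a
quantum memory, arXiv:1703.05876.

\bibitem{ZB} M.~Zonnios and F.~C.~Binder, Distinguishing quantum processes with bounded coherent
memory, arXiv:2606.19511.

\end{thebibliography}

\end{document}
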